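# Learning Margin Halfspaces with Polynomial Classifiers: A Conditional Degree-Accuracy Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L^*_\gamma$ be the smallest $\gamma$-margin error of a halfspace, and let $\tau=1/(\alpha\gamma)$. Birnbaum and Shalev-Shwartz [2012] reach error $(1+\alpha)L^*_\gamma+\epsilon$ in time roughly $\exp(\tau)$, with a predictor that is essentially a polynomial of degree roughly $\tau$. We ask whether a better training algorithm could be fast and use a much lower degree. Assume that 3SAT requires randomized time $2^{n^{\Omega(1)}}$. We prove that, for constants $a>0$ and $c\ge0$ with $a+2c<1$, no quasi-polynomial time learner attains $\alpha=\gamma^{-a}$ while returning a polynomial threshold function of degree $\gamma^{-c}$. Thus, for such learners, degree $\gamma^{-o(1)}$ gives no polynomial improvement over the factor $1/\gamma$ of the hinge loss, and any polynomial improvement requires degree nearly $\sqrt\tau$. The same conditional bounds hold for online learning and for malicious noise.

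## 1 Introduction

Consider a distribution over pairs $(x,y)$, with $x$ in the unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. Write $L_{01}(h)=\mathbb P[h(x)\ne y]$ and $L_\gamma(w)=\mathbb P[y\langle w,x\rangle\le\gamma]$. From independent examples, we wish to find a classifier $h$ such that, with probability at least $2/3$,

$$L_{01}(h)\le(1+\alpha)L^*_\gamma+\epsilon,\qquad L^*_\gamma=\min_{\|w\|=1}L_\gamma(w).\tag{1}$$

Minimizing the hinge loss gives $\alpha=1/\gamma$ in polynomial time. To do better, Birnbaum and Shalev-Shwartz [2012] replace linear functions by polynomials. A cubic kernel already improves the constant. More generally, for $5\le\alpha\le1/\gamma$ and $\tau=1/(\alpha\gamma)$, their kernel SVM runs in time $\exp(O(\tau\log(1/\gamma)))$ for fixed $\epsilon$, and its output can be truncated to degree $O(\tau\log(1/\gamma))$. They ask whether hardness results can be established for this tradeoff, and what a proper learner can achieve.

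Their method makes two choices: it predicts with a polynomial, and it selects the polynomial by minimizing a convex loss. The second choice is known to be limiting [Daniely et al., 2014]. The first imposes no statistical limitation, since the optimal halfspace is itself a polynomial of degree one. A different training algorithm might therefore find a good polynomial of low degree quickly.

We show that, under a worst-case complexity assumption, this cannot happen. In quasi-polynomial time, no training algorithm obtains a factor polynomially better than

$$\alpha=\frac1{\gamma k^2}$$

with classifiers of degree $k$. Here $k$ may be polynomial in $1/\gamma$, and the classifier may be represented implicitly. For $k=\gamma^{-o(1)}$, which includes proper learning, the exponent of $\gamma$ is optimal. For a constant factor such as $\alpha=5$, the degree must be nearly $1/\sqrt\gamma$.

The proof has two parts. First, we turn a formula into a real subspace. If the formula is satisfiable, the subspace contains a very sparse vector. Otherwise, each of its vectors has many coordinates that are large relative to a distinguished coordinate. Second, we build examples in this subspace from many independent summands. The gradient of a polynomial on the subspace is again a vector of the subspace, so in the unsatisfiable case an accurate classifier must react to many of the summands. For a suitable heavy-tailed law of the summands, we show that a polynomial of degree $k$ can react to only about $k$ of them.

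### 1.1 Additional related work

The closest result on polynomial classifiers is due to Bhattacharyya, Ghoshal and Saket [2018]. They prove that it is NP-hard to weakly learn a noisy halfspace by a polynomial threshold function of constant degree, which rules out constant approximation factors. We use a stronger assumption than NP $\not\subseteq$ BPP, and obtain polynomial degree, a polynomial factor, and an explicit margin. Hiding the label in a small shift of a random point is an idea used in that work and by Diakonikolas et al. [2011].

For proper learning with a margin, Diakonikolas, Kane and Manurangsi [2019] show that constant factors require time $2^{\gamma^{-2+o(1)}}$ under the randomized Exponential Time Hypothesis (ETH). In polynomial time, assuming NP $\ne$ RP, they rule out the factor $\gamma^{-1/\mathrm{polyloglog}(1/\gamma)}$. With the Sliding Scale Conjecture they rule out some fixed power of $1/\gamma$.

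Daniely, Linial and Shalev-Shwartz [2014] prove an unconditional bound of $1/(\gamma\,\mathrm{polylog}(1/\gamma))$ for efficient kernel methods with convex losses. Their result restricts the training rule, whereas ours restricts only the output. Daniely [2016] restricts neither, and obtains subpolynomial factors from an average-case assumption.

The link between noisy halfspaces and sparse solutions of linear systems goes back to Arora et al. [1997]. Over finite fields, Song recently proved nearly optimal hardness for the nearest codeword problem; see Gao [2026]. We need a statement over the reals that also controls the size of the coordinates, and we prove it directly. Extracting an assignment from short lists of local views is in the spirit of Barto and Kozik [2022] and Guruswami, Ren and Sandeep [2024]. Our use of lossless expanders adapts an argument of Berinde et al. [2008]. Comparing a polynomial with its derivatives at a random point is a familiar device for Gaussian inputs [Kane, 2011].

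## 2 Main Results

A classifier $h:\mathbb R^d\to\{\pm1\}$ has *degree at most $k$* if there is a nonzero real polynomial $f$ of degree at most $k$ such that $h$ is constant on each connected component of $\{f\ne0\}$. This includes polynomial threshold functions of degree $k$. By taking products, it also includes arbitrary Boolean functions of $k$ halfspaces.

A *learner of degree $k$* always returns such a classifier. It only has to supply a circuit that evaluates $h$ on points with the bit length of the examples, and need not supply $f$. *Quasi-polynomial* means $\exp(\log^{O(1)}(\ell/\gamma))$, where $\ell$ is that bit length.

We use the following assumption, which is implied by the randomized ETH.

> **(H)** For some $\delta_0>0$, 3SAT on $n$ variables has no bounded-error randomized algorithm running in time $2^{O(n^{\delta_0})}$.

**Theorem 1** *Assume (H). Fix $a>0$ and $c\ge0$ with $a+2c<1$, and fix $\epsilon\in(0,1/2)$. No quasi-polynomial time learner of degree $\gamma^{-c}$ satisfies Equation (1) with $\alpha=\gamma^{-a}$ for all distributions and all small $\gamma$.*

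Since $\tau=\gamma^{-(1-a)}$, the theorem excludes degree $\tau^\theta$ for every constant $\theta<1/2$.

Birnbaum and Shalev-Shwartz use the kernel $\mathcal K(x,x')=1/(1-\frac12\langle x,x'\rangle)$. They find a predictor $g$ of squared norm $\exp(O(\tau\log(1/\gamma)))$ in its RKHS, and bound its ramp loss

$$L_{\rm ramp}(g)=\mathbb E\min\{1,\max\{0,1-yg(x)\}\}.$$

A fast algorithm cannot reduce the exponent of this norm much below its square root.

**Corollary 2** *Assume (H). Fix $a\in(0,1)$ and $\theta\in(0,1/2)$, and let $\alpha=\gamma^{-a}$. Consider algorithms that always return a kernel expansion $g$ with $\|g\|_{\mathcal K}^2\le\exp(\tau^\theta)$. None runs in quasi-polynomial time and guarantees $L_{\rm ramp}(g)\le(1+\alpha)L_\gamma^*+1/10$ with probability $2/3$.*

Both results follow from an unconditional reduction. Throughout, $n$ is sufficiently large in terms of the fixed constants.

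**Theorem 3** *Fix $\delta,\kappa,\nu\in(0,1)$. Given a 3CNF formula on $n$ variables, one can compute in time $2^{O(n^\delta)}$ an integer $N\in[n,2^{n^\delta}]$ and a circuit of size $\mathrm{poly}(N)$ that samples labeled examples in the unit ball of $\mathbb R^{N+1}$. With $k=\lceil N^\kappa\rceil$ and $\gamma=k^{-1}N^{-1-\nu}$:*

- *If the formula is satisfiable, then $L^*_\gamma\le kN^{-1+\nu}$.*
- *Otherwise, every classifier of degree at most $k$ has error at least $1/2-o(1)$.*

The degree in Theorem 3 can be any fixed power of the dimension below one.

## 3 Proofs

We first deduce Theorem 1 from Theorem 3. Choose $\kappa\in(0,1)$ with

$$c<\frac{\kappa}{1+\kappa}<\frac{1-a}2 .$$

Then $c(1+\kappa)<\kappa$ and $a(1+\kappa)<1-\kappa$. For small enough $\nu$, it follows that $\gamma^{-c}\le k$ and $(1+\gamma^{-a})kN^{-1+\nu}=o(1)$.

Run the learner on the distribution of Theorem 3. On a satisfiable formula, its error is at most $\epsilon+o(1)$ with probability $2/3$. On an unsatisfiable formula, its error is always at least $1/2-o(1)$. Estimating the error and repeating therefore decides 3SAT. The running time is $2^{O(n^{C_0\delta})}$, where $C_0$ depends only on the learner. Taking $\delta<\delta_0/C_0$ contradicts (H).

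For Corollary 2, expand $\mathcal K(x,x')=\sum_{j\ge0}2^{-j}\langle x,x'\rangle^j$. By Cauchy-Schwarz, deleting the terms with $j>k$ changes $g$ by at most $\|g\|_{\mathcal K}2^{-k/2}$ on the unit ball. For some $k=O(\tau^\theta)$ this is at most $1/10$. The sign of the truncated predictor then has error at most $L_{\rm ramp}(g)+1/10$, contradicting Theorem 1 with $\epsilon=1/5$.

Theorem 3 rests on two lemmas, proved in Sections 3.2 and 3.3.

**Lemma 4** *Fix $\delta,\lambda\in(0,1)$. Given a 3CNF formula on $n$ variables, one can compute in time $2^{O(n^\delta)}$ linear equations, with coefficients in $\{0,\pm1\}$, for a subspace $V\subseteq\mathbb R^{\{0,\dots,N\}}$, where $n\le N\le2^{n^\delta}$, such that:*

- *If the formula is satisfiable, $V$ contains a $0/1$ vector with $w_0=1$ and at most $N^\lambda$ ones.*
- *Otherwise, every $w\in V$ has at least $N^{1-\lambda}$ indices $i\ge1$ with $|w_i|\ge N^{-1-\lambda}|w_0|$.*

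**Lemma 5** *Let $t_1,\dots,t_u$ be independent, each a product of two independent standard Cauchy variables. Put*

$$t^{(j)}=(2t_1,\dots,2t_{j-1},\,0,\,t_{j+1},\dots,t_u).$$

*For $k\ge1$, every real polynomial $p$ of degree at most $k$ in $u$ variables satisfies*

$$\sum_{j=1}^u\mathbb P\big[\,|\partial_jp(t^{(j)})|>|p(t^{(j)})|\,\big]\le8k\big(\ln k+2\ln(1+3u)\big).$$

### 3.1 Proof of Theorem 3

Apply Lemma 4 with $\lambda=\nu/6$. Let $\Pi$ be the orthogonal projection onto $V$, and let $v_i=\Pi e_i$. Then $\|v_i\|\le1$, and $\langle w,v_i\rangle=w_i$ for $w\in V$. Set

$$u=\lceil kN^{2\lambda}\rceil,\qquad\rho=N^{-1-2\lambda}.$$

We first describe a continuous distribution. Draw $t_1,\dots,t_u$ as in Lemma 5. Independently and uniformly, draw $j\in[u]$, indices $i_1,\dots,i_u\in[N]$, a label $y\in\{\pm1\}$, and $\xi\in[0,N^{-5}]^{N+1}$. Let

$$z=\sum_{l=1}^u t^{(j)}_l\,v_{i_l},\qquad x=\xi+z+y\rho v_0.\tag{2}$$

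Since $t^{(j)}_j=0$, the index $i_j$ is uniform and independent of $z$.

**Unsatisfiable formulas.** Let $f$ witness that $h$ has degree at most $k$. Almost surely $f(\xi)\ne0$; fix such a $\xi$. Define polynomials $f_e$ by

$$f(\xi+z+2\rho s\,v_0)=\sum_{e=0}^kf_e(z)s^e.\tag{3}$$

For fixed indices, $f_0(z)$ is a polynomial in the $t_l$ with constant term $f(\xi)$. It is therefore nonzero almost surely.

Let $\mathcal E$ be the event that (3) vanishes for some $s\in[-\frac12,\frac12]$. Outside $\mathcal E$, the classifier makes the same prediction for both values of $y$. It suffices to prove $\mathbb P[\mathcal E]=o(1)$, uniformly in $f$ and $\xi$.

Take independent standard Gaussians $\omega_0,\dots,\omega_k$, and put $F=\sum_e\omega_ef_e$. Differentiating (3) gives

$$2\rho\,\partial_{v_0}F=\sum_{e=1}^{k}e\,\omega_{e-1}f_e .$$

Fix $z$ for which $\mathcal E$ holds and $f_0(z)\ne0$, and let $\sigma^2=\sum_{e\ge1}f_e(z)^2$. Cauchy-Schwarz at the root of (3) gives $0<f_0(z)^2\le\sigma^2/3$. So $F(z)$ is a centered Gaussian of variance at most $4\sigma^2/3$, and $2\rho\,\partial_{v_0}F(z)$ is one of variance at least $\sigma^2$. With probability at least $1/2$ over $\omega$, we therefore have both

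$$|F(z)|\le\tfrac12N^{\lambda/2}\sigma\qquad\text{and}\qquad2\rho|\partial_{v_0}F(z)|>N^{-\lambda/2}\sigma .$$

Together these imply $N^{-1-\lambda}|\partial_{v_0}F(z)|>|F(z)|$.

The vector $\Pi\nabla F(z)$ belongs to $V$, and its $i$th coordinate is $\partial_{v_i}F(z)$. By Lemma 4, at least an $N^{-\lambda}$ fraction of the indices $i\in[N]$ then satisfy $|\partial_{v_i}F(z)|>|F(z)|$. Hence

$$\mathbb P\big[\,|\partial_{v_{i_j}}F(z)|>|F(z)|\,\big]\ge\tfrac12N^{-\lambda}\,\mathbb P[\mathcal E].\tag{4}$$

Now fix $\omega$ and $i_1,\dots,i_u$ instead, and apply Lemma 5 to $p(t)=F(\sum_lt_lv_{i_l})$. Since $j$ is uniform, the left side of (4) is $O(k\log N)/u$. Thus $\mathbb P[\mathcal E]=O(N^{-\lambda}\log N)=o(1)$.

**Bounded examples of finite precision.** We modify (2) in three steps.

First, condition on $2\sum_l|t_l|\le uN^\lambda$. For $q=1-\lambda/4$, the moment $\mathbb E|t_l|^q$ is finite. As $u\le N^2$, Markov's inequality bounds the discarded probability by $O(u)(uN^\lambda)^{-q}=o(1)$.

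Second, round each coordinate of $x$ down to a multiple of $N^{-10}$, obtaining $\tilde x$. We claim that $h(\tilde x)=h(x)$ with probability $1-o(1)$. Given $z$ and $y$, the law of $x$ is within total variation $O(N^{-4})$ of the uniform law on a cube aligned with the grid. Under that law, $\tilde x$ is uniform on a grid with $N^5$ points per side, and is independent of $x-\tilde x$.

Fix $x-\tilde x$, and move from $\tilde x$ to $x$ one coordinate at a time. At each step, the Schwartz-Zippel lemma shows that $f$ vanishes on the whole line of motion with probability at most $kN^{-5}$. Otherwise, at most $k$ of the $N^5$ possible segments on that line contain a root. The path therefore meets $\{f=0\}$ with probability at most $2k(N+1)N^{-5}=o(1)$, which proves the claim.

Third, divide $\tilde x$ by $\lceil2uN^\lambda\rceil$. This places it in the unit ball and does not affect the degree of a classifier.

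Standard numerical approximation samples the resulting law to total variation $N^{-2}$ with a circuit of size $\mathrm{poly}(N)$. The lower bound of $1/2-o(1)$ is preserved.

**Satisfiable formulas.** Let $w$ be the sparse vector of Lemma 4. The conditioning did not affect the indices. So, except with probability $uN^{\lambda-1}$, every $w_{i_l}$ is zero. In that case $\langle w,z\rangle=0$ and $y\langle w,\tilde x\rangle\ge\rho/2$. The unit vector $w/\|w\|$ then has margin at least

$$\frac{\rho}{2N^{\lambda/2}\lceil2uN^\lambda\rceil}>k^{-1}N^{-1-6\lambda}=\gamma .$$

Consequently $L^*_\gamma\le uN^{\lambda-1}+N^{-2}\le kN^{-1+\nu}$. ∎

### 3.2 Proof of Lemma 4

A *table* is a real function $T$ on a finite set. Its entries may be negative. For a map $G$ on that set, define $(GT)(y')=\sum_{y:G(y)=y'}T(y)$. Let $\mathrm{tail}_K(T)$ be the sum of $|T(y)|$ outside the $K$ entries of largest absolute value.

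A list of maps $G_1,\dots,G_R$ on a common domain is a *$(K,\eta)$-condenser* if

$$\mathbb E_s|G_s(S)|\ge(1-\eta)|S|\qquad\text{whenever }|S|\le K,$$

where $s$ is uniform in $[R]$. We use two explicit constructions of Guruswami, Umans and Vadhan [2009, Section 3].

- **(C1)** There is a $(K,\eta)$-condenser on $\mathbb F_2^b$ consisting of $R=O(b\log K/\eta)$ maps. Each is $\mathbb F_2$-linear and has $O(\log K\log R)$ output bits. This is their Parvaresh-Vardy expander with $h=2$ over a field of characteristic two. It is linear because squaring is.
- **(C2)** For constant $\beta>0$ and $K\le2^m$, there is a $(K,1/4)$-condenser on $\{0,1\}^m$ with $R=m^{O_\beta(1)}$ maps into a set of size at most $R^2K^{1+\beta}$.

**Claim 6** *Let $G_1,\dots,G_R$ be a $(K,\eta)$-condenser.*

*(i) Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\varphi(t)\le t$. Put $\Phi(T)=\sum_y\varphi(|T(y)|)$. Then $\Phi(GT)\le\Phi(T)$ for every map $G$, and*

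$$\mathbb E_s\Phi(G_sT)\ge(1-2\eta)\Phi(T)-2\,\mathrm{tail}_K(T).$$

*(ii) Applying $G_s$ to every entry of an $r$-tuple gives a $(K,r\eta)$-condenser on $r$-tuples.*

**Proof** Order any collection of points by decreasing nonnegative weight. Call a point *late* if an earlier point has the same image under $G_s$. For $i\le K$, the expected number of late points among the first $i$ is at most $\eta i$. Summation by parts shows that the late points among the first $K$ carry, in expectation, at most an $\eta$ fraction of the total weight.

For (i), the function $\varphi$ is subadditive, which gives the first inequality. Give $y$ the weight $\varphi(|T(y)|)$, and order by $|T(y)|$. Each fiber of $G_s$ contributes to $\Phi(G_sT)$ at least the weight of its first point minus the weights of its late points. So $\Phi$ drops by at most twice the weight of all late points. The expectation of that weight is at most $\eta\Phi(T)+\mathrm{tail}_K(T)$.

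For (ii), take a set of at most $K$ tuples. In each position, weight a value by the number of tuples that use it, and discard the tuples whose value is late. At most an $r\eta$ fraction is discarded in expectation. The remaining tuples have distinct images. ∎

**Step 1: a polynomial gap.** Fix integers $D>3/\delta$ and $C\ge4$, with $C$ to be chosen later. Put $K=n^C$ and $b=\lceil n^{1/D}\rceil$. Store an assignment, padded with dummy variables, as a tensor $X\in(\mathbb F_2^b)^{\otimes D}$.

Let $A_1,\dots,A_R$ be the $(K,n^{-6})$-condenser from (C1). Then $R\le n^7$, and each map has $O(\log^2n)$ output bits. For $I\subseteq[b]$ with $|I|\le3$, let $A_{s,I}(v)=(A_sv,v_I)$.

A *view* is a linear map $P=P_1\otimes\dots\otimes P_D$ in which each factor is some $A_{s,I}$, except that at most one factor may be the identity. There are $Q\le n^{9D}$ views. Each has at most $m_0=O(b\log^{2D}n)$ output bits.

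A *system of total $\mu$* consists of a table $T_P$ on the image of each view $P$, subject to three linear conditions:

1. The entries of each table sum to $\mu$.
2. If $P'=G\circ P$ for a linear map $G$, then $T_{P'}=GT_P$.
3. If the variables of a clause are linear functions of $P(X)$, then $T_P$ vanishes on the values that falsify the clause.

If $X$ satisfies the formula, the indicators of the values $P(X)$ form a system of total $1$.

**Claim 7** *If the formula is unsatisfiable, every system of total $\mu$ has a table with $\mathrm{tail}_K(T_P)\ge n^{-7}|\mu|$.*

**Proof** We may assume $\mu=1$. Suppose that every tail is below $n^{-7}$. Define $\Phi$ using

$$\varphi(t)=\min\{t,\;n^{-2}t^{1-1/C}\}.$$

By subadditivity, $\Phi(T_P)\ge\varphi(1)=n^{-2}$ for every view.

Take a view with no identity factor. Replacing one factor by the identity cannot decrease $\Phi$. Next, replace that identity by $A_s$, for a fresh uniform $s$. This applies $A_s$ to at most $n$ columns. By Claim 6, the expectation of $\Phi$ is at least $1-4n^{-5}$ times its previous value.

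Perform these two replacements on each of the $D$ axes in turn. Whatever view we started from, we end at a uniformly random view of the form $A_{s_1}\otimes\dots\otimes A_{s_D}$. Let $W$ maximize $\Phi(T_W)$ among views of this form, and let $s_1,\dots,s_D$ now denote its indices. We have shown that

$$\Phi(T_P)\le(1+n^{-4})\,\Phi(T_W)\quad\text{for every view }P\text{ with no identity factor}.\tag{5}$$

Let $E\subseteq[b]^D$ be a set of at most three variables of the formula, and let $I_i$ be its projection on axis $i$. The pair $(W(X),X_E)$ is a linear function of the view $\bigotimes_iA_{s_i,I_i}$. Let $T_E(y,v)$ be the resulting table on such pairs. Condition 2 shows that $T_{E'}$ is a marginal of $T_E$ whenever $E'\subseteq E$. In particular, $T_\emptyset=T_W$. Define

$$\Delta_E(y)=\sum_v\varphi(|T_E(y,v)|)-\varphi(|T_W(y)|)\ \ge0 .$$

There are at most $n^3$ sets $E$, so (5) gives $\sum_{E,y}\Delta_E(y)\le\Phi(T_W)/n$.

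Call $y$ *heavy* if $|T_W(y)|\ge nK^{-2}$. The other values contribute at most $n/K+n^{-7}\le\Phi(T_W)/2$ to $\Phi(T_W)$. Hence some heavy $y$ satisfies

$$\Delta_E(y)\le\tfrac2n\,\varphi(|T_W(y)|)\quad\text{for every }E.\tag{6}$$

Fix this $y$, and put $\pi_E(v)=T_E(y,v)/T_W(y)$. Heaviness gives, for all $r\ge0$,

$$\frac{\varphi(r|T_W(y)|)}{\varphi(|T_W(y)|)}\ge\min\{n^{1/C}r,\;r^{1-1/C}\}\ge r^{1-1/C}-n^{-(1-1/C)}.$$

The vector $\pi_E$ has at most eight entries. By (6),

$$\sum_v\pi_E(v)=1,\qquad\sum_v|\pi_E(v)|^{1-1/C}\le1+o(1),$$

uniformly in $E$. With the $o(1)$ removed, the only solutions are the standard basis vectors. By compactness, each $\pi_E$ is therefore within $o(1)$ of the indicator of a single value $v_E$.

Since the $\pi_E$ agree under marginalization, the values $v_E$ agree under restriction. They define one assignment to all the variables. By condition 3 it satisfies every clause, a contradiction. ∎

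**Step 2: a nearly optimal gap.** The tables above are far larger than $K$. To close this gap, we attach a new system to each entry of a table, compress the result, and repeat.

Let $\beta=\lambda/6$, and put

$$J=\lceil n^{2/D}\rceil,\qquad M=K^J,\qquad m=\lfloor(1+2\beta)\log_2M\rfloor .$$

Then $2^{m_0}\le M^\beta$ and $m+m_0\le n$. By (C2), there is an $(M,1/4)$-condenser

$$H_1,\dots,H_{R'}:\{0,1\}^{m+m_0}\to\{0,1\}^m$$

with $R'\le n^{C'}$, where $C'$ depends only on $\beta$. Choose $C$ so that $\beta C\ge9D+C'+8$. This ensures

$$8n^7QR'\le K^\beta.\tag{7}$$

Build a rooted tree with levels $0,\dots,J-1$. Each node $\phi$ has a table $U_\phi$ on $\{0,1\}^m$. At the root, it equals $w_0$ at $0^m$ and zero elsewhere.

For each view $P$, the node also has a table $T_{\phi,P}$ on $\{0,1\}^m\times\{0,1\}^{m_0}$. For every $x\in\{0,1\}^m$, we require that $(T_{\phi,P}(x,\cdot))_P$ be a system of total $U_\phi(x)$, padded with zeros. Each node at a level less than $J-1$ has a child $\phi'$ for every pair $(P,s)$, with $U_{\phi'}=H_sT_{\phi,P}$.

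The coordinates $w_1,\dots,w_N$ are the entries of all the tables $T_{\phi,P}$, and $V$ is defined by the requirements above. By (7), the number of these tables is at most $(2QR')^J\le M^\beta$. Therefore

$$M\le N\le M^{1+4\beta}.$$

Since $\log N=O(n^{2/D}\log n)$, the size and time bounds hold. A satisfying assignment gives a vector with $w_0=1$ and a single one in each table. This proves the first assertion of the lemma.

Now suppose that the formula is unsatisfiable. The second assertion is trivial when $w_0=0$, so assume $w_0=1$. Define $\Psi_\theta(T)=\sum_y\min\{|T(y)|,\theta\}$. For any positive integer $r$, considering whether $r$ entries have magnitude at least $\theta$ gives

$$\Psi_\theta(T)\ge\min\{r\theta,\ \mathrm{tail}_r(T)\}.\tag{8}$$

Let $\zeta_j=(4n^7Q)^{-j}$. We will find a table $T_{\phi,P}$ with $\Psi_{1/M}(T_{\phi,P})\ge\zeta_J/2$. To do so, descend the tree while maintaining, at level $j$,

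$$\Psi_{K^{-j}}(U_\phi)\ge\zeta_j .$$

This holds at the root. At the current node, Claim 7 and (8) give, for each $x$, a view $P$ with

$$\Psi_{K^{-j-1}}\big(T_{\phi,P}(x,\cdot)\big)\ge n^{-7}\min\{K^{-j},|U_\phi(x)|\}.$$

Sum over $x$ and choose the best of the $Q$ views. The resulting table $T=T_{\phi,P}$ satisfies $\Psi_{K^{-j-1}}(T)\ge4\zeta_{j+1}$. There are three cases.

- If $j+1=J$, then $T$ is the required table.
- If $\mathrm{tail}_M(T)\ge\zeta_{j+1}/2$, then $T$ is the required table by (8).
- Otherwise, Claim 6 gives an $s$ with $\Psi_{K^{-j-1}}(H_sT)\ge2\zeta_{j+1}-\zeta_{j+1}=\zeta_{j+1}$, and we move to that child.

By (7), the table we find has $\Psi_{1/M}(T)\ge M^{-\beta}$. Entries of magnitude below $M^{-\beta}/(2N)$ contribute at most $M^{-\beta}/2$, and every other entry contributes at most $1/M$. So at least $M^{1-\beta}/2\ge N^{1-\lambda}$ entries have magnitude at least $M^{-\beta}/(2N)\ge N^{-1-\lambda}$. ∎

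### 3.3 Proof of Lemma 5

We double the variables one at a time and follow the expectation of $\ln|p|$.

For a standard Cauchy variable $Z$, a scale $s>0$, and $r\in\mathbb C$, the Poisson formula for the half-plane gives

$$\mathbb E\ln|sZ-r|=\tfrac12\ln\big((\operatorname{Re}r)^2+(s+|\operatorname{Im}r|)^2\big).\tag{9}$$

Write a product of two Cauchy variables as $t=SZ$, where $S$ is the absolute value of an independent Cauchy variable. Then $\mathbb E\ln S=0$, and

$$\mathbb P[S\ge|r|]=\tfrac2\pi\arctan\tfrac1{|r|}\ge\tfrac12\min\{1,1/|r|\}.$$

Let $q$ be a nonzero univariate polynomial of degree at most $k$. Sums and products over $r$ below run over its complex roots, with multiplicity.

Doubling $s$ never decreases (9). When $s\ge|r|$, it increases (9) by at least $\frac12\ln\frac74>\frac14$. Hence

$$\mathbb E\ln|q(2t)|-\mathbb E\ln|q(t)|\ \ge\ \tfrac18\sum_r\min\{1,1/|r|\}\ \ge\ \tfrac18\,\mathbf 1\big[|q'(0)|>|q(0)|\big].\tag{10}$$

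For the last inequality, observe that $|q'(0)|>|q(0)|$ forces either a root at zero or $\sum_r1/|r|>1$.

Let $q_*$ be the leading coefficient of $q$, and $q_e$ its coefficient of degree $e$. Vieta's formulas give Mahler's inequality

$$|q_e|s^e\le k^e|q_*|\prod_r\max\{s,|r|\}.$$

Expression (9) is at least $\ln\max\{s,|r|\}$. Averaging over $S$, we obtain

$$\mathbb E\ln|q(t)|\ge\ln|q_e|-e\ln k.\tag{11}$$

The lemma is trivial for $p=0$. Otherwise, scale $p$ so that its largest coefficient has absolute value one, and put

$$\Gamma_j=\mathbb E\ln|p(2t_1,\dots,2t_j,t_{j+1},\dots,t_u)| .$$

Apply (11) to one variable at a time, following a monomial with the largest coefficient. This gives $\Gamma_j\ge-k\ln k$ for every $j$.

In the other direction, the value of $|p|$ in $\Gamma_j$ is at most $(1+2\sum_l|t_l|)^k$. Since $\mathbb E|t_l|^{1/2}=2$, Jensen's inequality gives

$$\Gamma_j\le2k\ln\mathbb E\Big(1+2\sum_l|t_l|\Big)^{1/2}\le2k\ln(1+3u).$$

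Finally, condition on all variables except the $j$th. The resulting univariate polynomial is nonzero almost surely, so (10) yields

$$\Gamma_j-\Gamma_{j-1}\ge\tfrac18\,\mathbb P\big[\,|\partial_jp(t^{(j)})|>|p(t^{(j)})|\,\big].$$

Summing over $j$ proves the lemma. ∎

## 4 Extension to other learning models

Birnbaum and Shalev-Shwartz also give upper bounds in two other models. Theorem 3 applies to both.

### 4.1 Online learning

An online learner has degree $k$ if, in each round, it predicts with a classifier of degree at most $k$ chosen before it sees the instance. For a sequence of examples, let $\hat L^*_\gamma$ be the smallest fraction of $\gamma$-margin errors made by a unit vector.

**Theorem 8** *Assume (H), and fix $a>0$ and $c\ge0$ with $a+2c<1$. Let the number of rounds be any efficiently computable function of $d$ and $1/\gamma$ that is at most quasi-polynomial. No online learner of degree $\gamma^{-c}$ runs in quasi-polynomial time and has, on every sequence of that length, an expected fraction of mistakes at most $(1+\gamma^{-a})\hat L^*_\gamma+1/10$.*

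**Proof** Choose the parameters as in the proof of Theorem 1, and give the learner independent examples from Theorem 3. For a satisfiable formula, $\mathbb E\hat L^*_\gamma\le L^*_\gamma$, so the expected fraction of mistakes is at most $1/10+o(1)$. For an unsatisfiable formula, every round produces a mistake with probability at least $1/2-o(1)$. A constant number of runs distinguishes the cases. ∎

### 4.2 PAC learning with malicious noise

Here the clean examples are labeled by a halfspace with margin $\gamma$. An adversary replaces each example with probability $\eta$, and error is measured on the clean distribution.

**Theorem 9** *Assume (H), and fix $a>0$ and $c\ge0$ with $a+2c<1$. No quasi-polynomial time learner of degree $\gamma^{-c}$ guarantees error at most $1/10$, with probability $2/3$, under malicious noise of rate $\eta=\gamma^a$.*

**Proof** Use the same parameters, so that $L^*_\gamma=o(\gamma^a)$ for a satisfiable formula. Take as the clean distribution the examples on which an optimal vector has margin greater than $\gamma$. An adversary of rate $\gamma^a$ can then produce the distribution of Theorem 3. With probability $2/3$, the learner's error on that distribution is at most $1/10+o(1)$. For an unsatisfiable formula, it is at least $1/2-o(1)$. ∎

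## 5 Summary and Open Problems

Under (H), a quasi-polynomial time learner that improves on the hinge loss by a polynomial factor $\tau$ must use classifiers of degree nearly $\sqrt\tau$. This holds regardless of how the classifier is trained. For degree $\gamma^{-o(1)}$, the exponent achieved by the hinge loss is optimal.

Three questions remain. The first is whether $\sqrt\tau$ can be raised to $\tau$, roughly the degree used by Birnbaum and Shalev-Shwartz. The second is whether Lemma 4 has a polynomial-size version. Under the randomized ETH, that would strengthen Theorem 1 to a time bound of $\exp(\tau^{\Omega(1)})$, which we have not proved. The third is whether classifiers of unrestricted degree, to which our results do not apply, allow a polynomial improvement in polynomial time.
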